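\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}

\begin{document}

\title{\bf Differentially Private One Permutation Hashing without a\\ Privacy Discount, and Optimal Collision Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent One permutation hashing (OPH) with densification maps a binary vector to $K$ hash values whose collision probability is the Jaccard similarity. Li and Li (2023) made it $(\epsilon,\delta)$-differentially private (DP) by running randomized response on each value with budget $\epsilon/N$, where the discount factor $N$ grows with $K$ and $1/\delta$. Their collision exponent $\rho$, which governs the $n^\rho$ time for separating similarity $J_1$ from $J_2$ with hash tables, is $1-O(\epsilon^2/N^2)$.

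\vspace{0.1in}
\noindent We remove both $\delta$ and $N$. Our hash values are jointly $\epsilon$-DP for every $K$, every public seed and every input. On vectors with many non-zeros, for any $\epsilon>0$, the exponent approaches $\frac{(1-J_1)(1+3J_2)}{(1+3J_1)(1-J_2)}$. We prove that this is optimal as $\epsilon\to0$. For vectors of nearly equal size we determine the optimal private exponent exactly, for every $\epsilon$, when $J_2=0$, and up to an absolute constant factor for all parameters. The lower bounds apply to every hashing scheme, even one that releases a single value and allows $\delta=o(1/f)$ on vectors with $f$ non-zeros. They rest on two noise stability inequalities for log-Lipschitz functions on the biased cube. The algorithm extends to weighted data with bounded weights.
\end{abstract}

\section{Introduction}

We identify a vector $\bu\in\{0,1\}^D$ with the set of its non-zero coordinates. The Jaccard similarity of two such vectors is
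\[
J(\bu,\bv)=\frac{|\bu\cap\bv|}{|\bu\cup\bv|}.
\]
Minwise hashing (MinHash)~\citep{broder} produces a value that collides on $\bu$ and $\bv$ with probability $J(\bu,\bv)$. One permutation hashing (OPH)~\citep{oph} with densification~\citep{shri,rerand} produces $K$ such values in one pass. This paper asks how well collisions can reflect similarity when the hash values must be differentially private (DP) and the hash functions are public.

\subsection{Private OPH and the Privacy Discount Factor}

The main theorem of \citet[Theorem 3.4]{lili} states that densified OPH followed by randomized response is $(\epsilon,\delta)$-DP on vectors with at least $f$ non-zeros. It builds on the private MinHash of \citet{abs}. Each $b$-bit value receives budget $\epsilon/N$. Here $N$ is the $(1-\delta)$-quantile of the number of values affected by one coordinate, a number whose mean is about $K/f$. With $B=2^b$, both variants (DP-OPH-fix and DP-OPH-re) have collision probability
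\begin{equation}\label{eq:rr}
P_{RR}(J)=\frac{1+(B-1)\kappa^2J}{B},\qquad \kappa=\frac{e^{\epsilon/N}-1}{e^{\epsilon/N}+B-1}.
\end{equation}
Their third variant, DP-OPH-rand, is $\epsilon$-DP but fills empty bins with noise. When empty bins are rare, it follows \eqref{eq:rr} with $N=1$. In all three, the dependence on $J$ vanishes quadratically as $\epsilon\to0$.

\subsection{Hash Tables and the Collision Exponent}

A principal use of these hash values is near neighbor search. Suppose that pairs with $J\ge J_1$ collide with probability at least $p_1$, and pairs with $J\le J_2$ with probability at most $p_2$. Then hash tables search $n$ vectors in time about $n^\rho$, where $\rho=\log p_1/\log p_2$~\citep{im}. Throughout, $0\le J_2<J_1<1$, logarithms are natural, and
\[
c(J)=\frac{2J}{1+J},\qquad c_i=c(J_i),\qquad t_i=\log(1/c_i)\in(0,\infty].
\]
Note that $c(J(\bu,\bv))=2|\bu\cap\bv|/(|\bu|+|\bv|)$. Without privacy, MinHash has exponent $\log J_1/\log J_2$. For sets of equal size, \citet{cp} obtained the optimal exponent $t_1/t_2$, and \citet{ak} improved on it in small universes by thresholding counts. Spherical hashing and filtering~\citep{ailrs,bdgl,chr} give, again for equal sizes,
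\begin{equation}\label{eq:rho0}
\rho_0=\frac{\tanh(t_1/2)}{\tanh(t_2/2)}=\frac{(1-J_1)(1+3J_2)}{(1+3J_1)(1-J_2)}.
\end{equation}
Lower bounds on $\rho$ come from hypercontractivity~\citep{mnp,ar} or from log-convexity of noise stability~\citep{owz}. Those bounds do not involve privacy. For sparse sets and $J_2=0$, the non-private optimum is $0$.

\subsection{Other Private Sketches}

Adding noise to a linear sketch is a standard route to DP~\citep{kkmm}. The closest algorithms to ours are DP-OPORP and DP-SignOPORP of \citet{lirp}, which privatize signed sums over bins in order to estimate cosines. \citet{fkm} combine hashing with a metric relaxation of DP, \citet{abs2} use spherical filters for range counting with a trusted curator, and \citet{liang} study MinHash in two-party protocols. We are not aware of earlier work on the optimal collision exponent under DP.

\subsection{Our Contributions}

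We privatize before hashing. The coordinates are split into bins, a noisy statistic marks some bins as heavy, and ordinary densified OPH is applied to the set of heavy bins. Write $\rho(\epsilon)$ for the best exponent of any private hash on large vectors, and $\rho_=(\epsilon)$ for the same quantity on large vectors of nearly equal size (Definition~\ref{def:rho}). Our results are as follows.
\begin{enumerate}
\item \textbf{Privacy.} All $K$ values together are $\epsilon$-DP for every seed and every input. The noise does not depend on $K$ (Theorem~\ref{thm:priv}).
\item \textbf{Arbitrary sizes.} For every $\epsilon>0$,
\[
\rho_0^{\,e^\epsilon}\le\rho_=(\epsilon)\le\rho(\epsilon)\le\rho_0
\]
(Theorems~\ref{thm:wave} and~\ref{thm:general}). Thus the optimal exponent tends to $\rho_0<1$ as $\epsilon\to0$, while the exponent of \eqref{eq:rr} tends to $1$.
\item \textbf{The exact cost of privacy.} If $J_2=0$, then for every $\epsilon>0$, $\rho_=(\epsilon)$ is the unique root $\rho\in(0,1)$ of
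\begin{equation}\label{eq:root}
2\big(e^{(1+\rho)\epsilon/2}-1\big)+c_1\big(e^{(1+\rho)\epsilon/2}-1\big)^2=(1+\rho)(e^\epsilon-1)
\end{equation}
(Theorem~\ref{thm:exact}).
\item \textbf{All parameters.} With absolute constants,
\[
\rho_=(\epsilon)=\Theta\!\left(\frac{\min\{t_1,1+\epsilon\}}{\min\{t_2,1+\epsilon\}}\right),
\]
and $\rho_=(\epsilon)\to t_1/t_2$ as $\epsilon\to\infty$ (Theorem~\ref{thm:order}).
\end{enumerate}
Each upper bound is achieved by our algorithm with $K$ arbitrary. Each lower bound holds even for a scheme that spends its whole budget on one hash value.

For equal sizes, the upper bound $\rho_0$ could also be obtained by applying spherical hashing to a private linear sketch. What is new is its extension to arbitrary sizes, the better exponents in items 3 and 4, and the lower bounds. All exponents are limits in which the number of non-zeros grows.

\section{Background on OPH, Differential Privacy, and Collision Exponents}

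\noindent\textbf{Densified OPH.} We need one fact. For non-empty sets $A,A'$, each of the $K$ values of OPH with fixed or re-randomized densification collides with probability $J(A,A')$~\citep{shri,rerand}. The dimension is padded with zeros to a multiple of $K$. We hash the empty set to a special symbol and put $J(\emptyset,\emptyset)=1$, so the fact holds for all sets. Rehashing to $b$ bits changes a collision probability by at most $2^{-b}$, so our exponents can also be approached with a large constant $b$.

\vspace{0.1in}
\noindent\textbf{Differential privacy.} A hashing scheme $h$ takes values in a countable set. It uses a public seed $\sigma$ shared by all vectors, and private coins drawn independently for each vector. Two vectors are neighbors if they differ in one coordinate.

\begin{definition}[\citet{dmns}]
A scheme $h$ is $(\epsilon,\delta)$-DP on a class $\mathcal U$ if
\[
P[(\sigma,h(\bu))\in O]\le e^\epsilon P[(\sigma,h(\bu'))\in O]+\delta
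\]
for all neighbors $\bu,\bu'\in\mathcal U$ and all events $O$. It is $\epsilon$-DP if this holds with $\delta=0$.
\end{definition}

We write $\Lap(a)$ for a variable with density $e^{-|x|/a}/(2a)$. Adding independent $\Lap(1/\epsilon)$ noise to the entries of a vector with $\ell_1$ sensitivity at most $1$ is $\epsilon$-DP. Budgets add under adaptive composition, and post-processing preserves DP~\citep{dr}.

\vspace{0.1in}
\noindent\textbf{Collision exponents.} A scheme is $(p_1,p_2)$-sensitive on $\mathcal U$ if, for all $\bu,\bv\in\mathcal U$, the probability that $h(\bu)=h(\bv)$ is at least $p_1$ when $J(\bu,\bv)\ge J_1$ and at most $p_2$ when $J(\bu,\bv)\le J_2$. Let
\[
\mathcal U_f=\{\bu\in\{0,1\}^D:|\bu|\ge f\},\qquad \mathcal V_f=\{\bu\in\{0,1\}^D:f\le|\bu|\le f+f^{2/3}\}.
\]

\begin{definition}\label{def:rho}
Fix $\epsilon,J_1,J_2$. A pair $0<p_2<p_1<1$ is achievable if there is a sequence $\delta_f=o(1/f)$ such that, for all large $f$ and all $D\ge f$, some scheme is $(\epsilon,\delta_f)$-DP and $(p_1,p_2)$-sensitive on $\mathcal U_f$. Let $\rho(\epsilon)$ be the infimum of $\log p_1/\log p_2$ over achievable pairs. Define $\rho_=(\epsilon)$ in the same way with $\mathcal V_f$ in place of $\mathcal U_f$.
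\end{definition}

Clearly $\rho_=(\epsilon)\le\rho(\epsilon)$. The condition on $\delta_f$ cannot be relaxed to $\delta_f\le1/f$ in our lower bounds, because one MinHash value with no noise at all is $(0,1/f)$-DP on $\mathcal U_f$.

\section{Hashing the Heavy Bins with Pure Differential Privacy}

\subsection{The Algorithm and Its Privacy}

\begin{algorithm}[h]
\textbf{Input:} $\bu\in\{0,1\}^D$; number of hash values $K$; even number of bins $m$; threshold $\tau$; $\epsilon>0$

\textbf{Public seed:} independently for each $i\in[D]$, a uniform bin in $[m]$, a frequency $\omega_i$ with density $1/\cosh(\pi\omega)$, and a uniform phase $\xi_i\in[0,2\pi)$; also the seed of OPH

\textbf{Output:} private hash values $\tilde h_1(\bu),\dots,\tilde h_K(\bu)$
\begin{algorithmic}[1]
\State Let $\mathcal B_j$ be the set of coordinates assigned to bin $j$
\If{the option is DP-OPH-count}
\State $W_j\gets|\bu\cap\mathcal B_j|+\Lap(1/\epsilon)$ for each $j\in[m]$
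\State $H(\bu)\gets\{j:W_j\ge\tau\}$
\ElsIf{the option is DP-OPH-wave}
\State $\hat n\gets\max\{1,|\bu|+\Lap(2/\epsilon)\}$
\State $W_j\gets\sum_{i\in\bu\cap\mathcal B_j}\cos(\omega_i\log\hat n+\xi_i)+\Lap(2/\epsilon)$ for each $j\in[m]$
\State $H(\bu)\gets\{j:W_j\ge\tau\sqrt{\hat n/(2m)}\}$
\EndIf
\State \Return the $K$ densified OPH values of $H(\bu)$
\end{algorithmic}
\caption{Private OPH on heavy bins (DP-OPH-count, DP-OPH-wave)}
\label{alg}
\end{algorithm}

Algorithm~\ref{alg} has two options. DP-OPH-count is meant for vectors of a known common size, and DP-OPH-wave for vectors of arbitrary sizes. Both compute $H(\bu)$ in $O(|\bu|+m)$ operations.

\begin{theorem}\label{thm:priv}
For every value of the public seed and all $K,m,\tau$, both options of Algorithm~\ref{alg} are $\epsilon$-DP on $\{0,1\}^D$. This remains true if $H(\bu)$ is released as well.
\end{theorem}
\begin{proof}
Changing one coordinate changes one bin count by $1$, so $(W_j)_j$ is $\epsilon$-DP in the first option. In the second, $\hat n$ is $\epsilon/2$-DP. For each fixed $\hat n$, changing one coordinate changes one sum by at most $1$, so $(\hat n,(W_j)_j)$ is $\epsilon$-DP by composition. The remaining steps are post-processing.
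\end{proof}

Given $H(\bu)$ and $H(\bv)$, each hash value collides with probability $J(H(\bu),H(\bv))$. To evaluate this quantity, fix $\bu,\bv$. In the second option also condition on the two size estimates, which are independent of the seed.

In the \emph{Poisson model}, each bin receives independent Poisson numbers of three kinds of items: common ones, those of $\bu$ only, and those of $\bv$ only. The means are $|\bu\cap\bv|/m$, $|\bu\setminus\bv|/m$ and $|\bv\setminus\bu|/m$. Each item has its own independent frequency and phase, and the algorithm is otherwise unchanged. The bins are then i.i.d. Let $q_\cap$ and $q_\cup$ be the probabilities in this model that a bin is heavy for both vectors and for at least one.

\begin{lemma}\label{lem:conc}
For $0<\zeta\le q_\cup/2$, Algorithm~\ref{alg} satisfies
\[
P\Big(\Big|J(H(\bu),H(\bv))-\frac{q_\cap}{q_\cup}\Big|>\frac{4\zeta}{q_\cup}\Big)\le216\,e^{-\zeta^2m}.
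\]
\end{lemma}
\begin{proof}
Fix one half of the bins. If a kind has $n\ge1$ items, the number landing in this half is $\mathrm{Binomial}(n,1/2)$ in the algorithm and $\mathrm{Poisson}(n/2)$ in the model. Writing $\pi_\mu$ for the Poisson mass function, the ratio of the two mass functions at $k\le n$ is $\pi_{n/2}(n-k)/\pi_n(n)$. Stirling's bound gives $\pi_n(n)\ge1/(e\sqrt n)$. Fourier inversion gives
\[
\pi_{n/2}(j)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-n(1-\cos\theta)/2}\,d\theta\le\frac1{2\pi}\int_{\mathbb R}e^{-n\theta^2/\pi^2}d\theta=\frac12\sqrt{\pi/n}.
\]
So the ratio is less than $3$. The three numbers are independent, and given them, this half of the bins has the same law in both settings. Hence an event about this half is at most $27$ times as likely in the algorithm as in the model.

Apply Hoeffding's inequality in the model to each half, once for the intersection and once for the union. Outside an event of probability $4\cdot27\cdot2e^{-\zeta^2m}$, the fractions $|H(\bu)\cap H(\bv)|/m$ and $|H(\bu)\cup H(\bv)|/m$ are within $\zeta$ of $q_\cap$ and $q_\cup$. Their ratio is then within $2\zeta/(q_\cup-\zeta)\le4\zeta/q_\cup$ of $q_\cap/q_\cup$.
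\end{proof}

\subsection{Vectors of Arbitrary Sizes (DP-OPH-wave)}

Signed sums over a bin have correlation $|\bu\cap\bv|/\sqrt{|\bu||\bv|}$, which is not a function of $J$. The cosine weights correct this. They are random Fourier features~\citep{rr} of the logarithm of the size. For standard normal variables $Z,Z'$ with correlation $c$, put
\[
\Gamma_\tau(c)=P(Z\ge\tau,\,Z'\ge\tau),\qquad \Psi_\tau(J)=\frac{\Gamma_\tau(c(J))}{2\Gamma_\tau(1)-\Gamma_\tau(c(J))}.
\]
Both functions are continuous, and they are nondecreasing by Slepian's inequality. Neither depends on $\epsilon$ or $K$.

\begin{theorem}\label{thm:wave}
For all $\tau,\eta>0$ there is $\gamma=\gamma(\tau,\eta)>0$ with the following property. If $m\le\gamma\min\{1,\epsilon^2\}f$, then for all $\bu,\bv\in\mathcal U_f$, DP-OPH-wave satisfies
\[
P\Big(\big|J(H(\bu),H(\bv))-\Psi_\tau(J(\bu,\bv))\big|>\eta\Big)\le218\,e^{-\gamma m}.
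\]
Consequently $\rho(\epsilon)\le\rho_0$ for every $\epsilon>0$.
\end{theorem}
\begin{proof}
Let $\gamma\le1/2$, and let $\hat n,\hat n'$ be the two size estimates. Each has relative error above $\gamma$ with probability at most $e^{-\gamma\epsilon f/2}\le e^{-\gamma m}$. Condition on values with relative error at most $\gamma$. The characteristic function of $\omega_i$ is $1/\cosh(x/2)$, so
\[
\E\big[\cos(\omega_i\log\hat n+\xi_i)\cos(\omega_i\log\hat n'+\xi_i)\big]=\frac{1}{2\cosh(\frac12\log(\hat n/\hat n'))}=\frac{\sqrt{\hat n\hat n'}}{\hat n+\hat n'}.
\]
In the Poisson model, consider the pair $\big(W_1(\bu)\sqrt{2m/\hat n},\,W_1(\bv)\sqrt{2m/\hat n'}\big)$. Its Laplace terms have scale at most $4\sqrt\gamma$. The rest is a compound Poisson vector with symmetric jumps, whose entries are at most $2\sqrt\gamma$ in absolute value. Its covariance matrix $\Sigma$ has diagonal entries $|\bu|/\hat n$ and $|\bv|/\hat n'$, both $1+O(\gamma)$. The off-diagonal entry is
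\[
\frac{2|\bu\cap\bv|}{\hat n+\hat n'}=c+O(\gamma),\qquad c=c(J(\bu,\bv)).
\]
Its log characteristic function is therefore $-\frac12\theta^\top\Sigma\theta+O(\sqrt\gamma\,\|\theta\|^3)$, with absolute constants.

It follows that $q_\cap-\Gamma_\tau(c)$ and $q_\cup-(2\Gamma_\tau(1)-\Gamma_\tau(c))$ tend to $0$ as $\gamma\to0$, uniformly in all parameters other than $\tau$. Indeed, from a sequence of counterexamples we could extract one along which $c$ converges. By L\'evy's continuity theorem the pair would converge in law to a normal pair, for which the boundaries of the two events are null sets. This is a contradiction.

Put $\zeta=\min\{\eta,1\}\Gamma_\tau(1)/16$. Choose $\gamma\le\zeta^2$ so small that $q_\cup\ge\Gamma_\tau(1)/2$ and $|q_\cap/q_\cup-\Psi_\tau(J(\bu,\bv))|\le\eta/2$. Lemma~\ref{lem:conc} gives the first claim.

For small $\eta$, taking $m$ and then $f$ large shows that $p_1=\Psi_\tau(J_1)-2\eta$ and $p_2=\Psi_\tau(J_2)+2\eta$ are valid collision bounds. The standard tail estimate $\log\Gamma_\tau(c)\sim-\tau^2/(1+c)$ as $\tau\to\infty$ gives
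\[
\log\frac1{\Psi_\tau(J_i)}\sim\frac{\tau^2}2\cdot\frac{1-c_i}{1+c_i}=\frac{\tau^2}{2}\tanh\frac{t_i}2.
\]
Letting $\eta\to0$ and then $\tau\to\infty$ proves the second claim.
\end{proof}

The exponential tail lets one privatize an entire search index. Given $n$ stored vectors and a query, take $m=\Theta(\log n)$, which requires only $\min\{1,\epsilon^2\}f\ge C(\tau,\eta)\log n$. By a union bound, with high probability all $n$ similarities to the query are within $\eta$ of their values under $\Psi_\tau$. The index of \citet{im}, built from independent MinHashes of the sets $H(\bu)$, then has query exponent arbitrarily close to $\rho_0$. By Theorem~\ref{thm:priv}, all of its tables together cost each vector only $\epsilon$.

\subsection{Vectors of Nearly Equal Size (DP-OPH-count)}

Unsigned counts have Poisson tails, and these give better exponents than normal tails. The Laplace noise limits how far into the tail one can usefully go. For $0\le c<1$ and $T>1$, define
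\[
\Lambda_c(\theta)=2(e^\theta-1)+c(e^\theta-1)^2=c(e^{2\theta}-1)+2(1-c)(e^\theta-1),
\]
\[
I_c(T)=\max_{0\le\theta\le\epsilon}\{2\theta T-\Lambda_c(\theta)\}.
\]
The objective is concave and its maximizer is positive, so $I_c(T)$ is strictly decreasing in $c$. Also $I_c(T)>I_0(T)/2$, as one sees by evaluating the objective at half of the maximizer for $c=0$.

\begin{theorem}\label{thm:count}
For all $\epsilon>0$ and $T>1$,
\[
\rho_=(\epsilon)\le\frac{I_{c_1}(T)-I_0(T)/2}{I_{c_2}(T)-I_0(T)/2}.
\]
The bound is approached by DP-OPH-count with $m=2\lceil f/(2\lambda)\rceil$ and $\tau=T\lambda$, for a large constant $\lambda$.
\end{theorem}
\begin{proof}
Let $N_0,N_1,N_2$ be Poisson with means $c\lambda,(1-c)\lambda,(1-c)\lambda$, and let $L,L'$ be $\Lap(1/\epsilon)$, all independent. Put
\[
q(c)=P(N_0+N_1+L\ge T\lambda,\ N_0+N_2+L'\ge T\lambda).
\]
This is nondecreasing on $[0,1]$. Indeed, for a unit rate Poisson process $\Pi$, it is the second moment of the martingale $c\mapsto P\big(\Pi(\lambda)+L\ge T\lambda\mid\Pi|_{[0,c\lambda]}\big)$.

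For $\bu,\bv\in\mathcal V_f$ and $c=c(J(\bu,\bv))$, the means in the Poisson model differ from those of $N_0,N_1,N_2$ by $o(1)$, uniformly as $f\to\infty$. By Lemma~\ref{lem:conc}, the collision probability is uniformly within $o(1)$ of $q(c)/(2\sqrt{q(0)}-q(c))$. The denominator lies between $\sqrt{q(0)}$ and $2\sqrt{q(0)}$. It therefore suffices to prove, for fixed $c<1$ and $\lambda\to\infty$, that
\begin{equation}\label{eq:ld}
\log q(c)=-\lambda I_c(T)+O(\log\lambda).
\end{equation}

Let $\theta$ be the maximizer in $I_c(T)$. Since $0\le\theta\le\epsilon$, we have $P(L\ge x)\le e^{-\theta x}$ for all real $x$. Thus
\[
q(c)\le\E\, e^{\theta(2N_0+N_1+N_2-2T\lambda)}=e^{-\lambda I_c(T)}.
\]
For the converse, put $y=e^\theta$ and $T'=\Lambda_c'(\theta)/2=cy^2+(1-c)y$. Optimality of $\theta$ gives $T'\le T$ and $\epsilon(T-T')=\theta(T-T')$. Both inequalities in the definition of $q(c)$ hold if $N_0=\lceil\lambda cy^2\rceil$, $N_1=N_2=\lceil\lambda(1-c)y\rceil$ and $L,L'\ge\lambda(T-T')$. By Stirling's formula, the logarithm of the probability of this event is, up to $O(\log\lambda)$,
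\[
-\lambda\big[c(2\theta y^2-y^2+1)+2(1-c)(\theta y-y+1)+2\theta(T-T')\big]=-\lambda\,[2\theta T-\Lambda_c(\theta)].
\]
This proves \eqref{eq:ld}.
\end{proof}

\section{Lower Bounds for All Private Hashing Schemes}

In this section $X\in\{0,1\}^D$ has independent $\mathrm{Bernoulli}(p)$ coordinates, with $0<p<1$, and $\E g$ means $\E g(X)$. The vector $Y_c$ keeps each coordinate of $X$ with probability $c$ and resamples it otherwise, independently across coordinates. The noise stability of $g$ is
\[
S_g(c)=\E[g(X)g(Y_c)].
\]
We call $g\ge0$ \emph{$\epsilon$-regular} if $g(x)\le e^\epsilon g(x')$ for all neighbors $x,x'$. Such a function is either identically zero or positive with an $\epsilon$-Lipschitz logarithm. Regularity is preserved by nonnegative linear combinations and by averaging over a coordinate.

\subsection{From Approximate Privacy to Regular Functions}

Under pure DP, the probability of each output is an $\epsilon$-regular function of the input. To allow $\delta>0$ we repair violations one coordinate at a time, as in Lipschitz testing~\citep{jr,djrt}. Let $g_{i,0},g_{i,1}$ be the restrictions of $g$ to $x_i=0$ and $x_i=1$, and put
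\[
V_i(g)=\E\big[(g_{i,1}-e^\epsilon g_{i,0})_++(g_{i,0}-e^\epsilon g_{i,1})_+\big].
\]

\begin{lemma}\label{lem:repair}
For every $g:\{0,1\}^D\to[0,1]$ there is an $\epsilon$-regular $\tilde g:\{0,1\}^D\to[0,1]$ with $\E\tilde g=\E g$ and $\E|\tilde g-g|\le2p\sum_iV_i(g)$.
\end{lemma}
\begin{proof}
For $a=(a_0,a_1)\in\mathbb R_+^2$, let $M=M(a)=(1-p)a_0+pa_1$, and let $k_\pm=1/(1-p+pe^{\pm\epsilon})$. Define
\[
Ra=\big(\operatorname{median}\{a_0,\,k_+M,\,k_-M\},\ \operatorname{median}\{a_1,\,e^{\epsilon}k_+M,\,e^{-\epsilon}k_-M\}\big).
\]
This is the nearest pair with the same mean $M$ whose entries are within a factor $e^\epsilon$ of each other. Each new entry lies between the old entry and $M$, so $R$ preserves $[0,1]^2$. If $a_1>e^\epsilon a_0$, the second entry moves by $(1-p)k_+(a_1-e^\epsilon a_0)$. If $a_0>e^\epsilon a_1$, it moves by $(1-p)k_-e^{-\epsilon}(a_0-e^\epsilon a_1)$. Since $(1-p)k_\pm\le1$ and the mean is preserved,
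\begin{equation}\label{eq:move}
M(|Ra-a|)\le2p\big[(a_1-e^\epsilon a_0)_++(a_0-e^\epsilon a_1)_+\big].
\end{equation}
The median formula shows that $R$ is order preserving and positively homogeneous. Hence, by the argument of \citet{ct},
\begin{equation}\label{eq:contract}
M\big((Ra-Ra')_+\big)\le M\big(R(a\vee a')-Ra'\big)=M\big((a-a')_+\big),
\end{equation}
where $\vee$ is the entrywise maximum.

Let $R_i$ apply $R$ to every edge of the cube in direction $i$. Then $V_i(R_ig)=0$. For $j\ne i$, consider two such edges that differ only in coordinate $j$. Apply \eqref{eq:contract} with $a$ the values on one edge and $a'$ equal to $e^\epsilon$ times the values on the other, in both orders. Averaging gives $V_j(R_ig)\le V_j(g)$. So $\tilde g=R_D\cdots R_1g$ is $\epsilon$-regular. By \eqref{eq:move}, step $i$ moves the function by at most $2pV_i(g)$ in $L^1$.
\end{proof}

\begin{lemma}\label{lem:reduce}
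Let $D=f^3$ and $p=(f+f^{2/3}/2)/D$. Fix $r\in(0,1]$, $c'\in(c_1,1)$, and $c''\in[0,c_2)\cup\{0\}$. Suppose that, as $f\to\infty$, uniformly over $\epsilon$-regular $g:\{0,1\}^D\to(0,1]$,
\[
\frac{S_g(c')}{\E g}\le(1+o(1))\Big(\frac{S_g(c'')}{\E g}\Big)^{r}.
\]
Then $\rho_=(\epsilon)\ge r$.
\end{lemma}
\begin{proof}
Take schemes that achieve $(p_1,p_2)$ on $\mathcal V_f$, and let $g_{\sigma,z}(x)=P(h(x)=z\mid\sigma)$. The collision probability of $X$ and $Y_c$ is $C(c)=\E_\sigma\sum_zS_{g_{\sigma,z}}(c)$.

By Chernoff's bound, $X,Y_c\in\mathcal V_f$ except with probability $e^{-\Omega(f^{1/3})}$. Also $2|X\cap Y_c|/(|X|+|Y_c|)\to c$ in probability, and $X\cap Y_0=\emptyset$ except with probability at most $Dp^2=o(1)$. Therefore
\[
C(c')\ge p_1-o(1),\qquad C(c'')\le p_2+o(1).
\]
For neighbors $x,x'\in\mathcal V_f$, privacy gives $\E_\sigma\sum_z(g_{\sigma,z}(x)-e^\epsilon g_{\sigma,z}(x'))_+\le\delta_f$. For any other neighbors this sum is at most $1$. Thus $\E_\sigma\sum_zV_i(g_{\sigma,z})\le2\delta_f+e^{-\Omega(f^{1/3})}$ for each $i$, and Lemma~\ref{lem:repair} gives
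\[
\E_\sigma\sum_z\E|\tilde g_{\sigma,z}-g_{\sigma,z}|\le2pD\big(2\delta_f+e^{-\Omega(f^{1/3})}\big)=o(1).
\]
All values lie in $[0,1]$, so replacing every $g_{\sigma,z}$ by $\tilde g_{\sigma,z}$ changes $C(c')$ and $C(c'')$ by $o(1)$. The weights $\E\tilde g_{\sigma,z}$ still satisfy $\E_\sigma\sum_z\E\tilde g_{\sigma,z}=1$. Average the hypothesis with these weights and use concavity of $x^r$. In the limit we obtain $p_1\le p_2^r$.
\end{proof}

\subsection{The Exact Exponent for $J_2=0$}

Ordinary hypercontractivity degenerates as $p\to0$. It is known that a Lipschitz condition on $\log g$ restores logarithmic Sobolev inequalities for Poisson measures~\citep{bl}. We need a hypercontractive inequality of this kind with the sharp exponent.

For $0<c<1$, let $s=s(c)$ solve
\begin{equation}\label{eq:s}
\Lambda_c(s\epsilon)=2s(e^\epsilon-1).
\end{equation}
The function $\Lambda_c(s\epsilon)/s$ is strictly increasing in $s>0$. It is below $2(e^\epsilon-1)$ at $s=1/2$ and above it at $s=1$. So there is a unique positive root, it lies in $(1/2,1)$, and it is continuous in $c$.

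\begin{lemma}\label{lem:hyper}
There is a constant $C$ depending only on $\epsilon$ such that all positive $\epsilon$-regular $g,g'$ satisfy
\[
\E[g(X)^sg'(Y_c)^s]\le(1+Cp^2)^D(\E g)^s(\E g')^s,\qquad s=s(c).
\]
\end{lemma}
\begin{proof}
The function $k(\theta)=2s(e^\theta-1)-\Lambda_c(s\theta)$ is a nonzero linear combination of $1,e^{s\theta},e^\theta,e^{2s\theta}$. By Rolle's theorem it has at most three real zeros, counted with multiplicity. We have $k(0)=k'(0)=k(\epsilon)=0$, which accounts for all three. Since $k(\theta)\to-\infty$ as $\theta\to\infty$, it follows that $k\ge0$ on $(-\infty,\epsilon]$.

Let $D=1$. Normalize so that $g(0)=g'(0)=1$, $g(1)=e^\theta$ and $g'(1)=e^{\theta'}$, where $|\theta|,|\theta'|\le\epsilon$. Put $x=e^{s\theta}-1$ and $x'=e^{s\theta'}-1$. Then
\begin{align*}
\E[g(X)^sg'(Y_c)^s]&=1+p(x+x'+cxx')+O(p^2),\\
(\E g)^s(\E g')^s&=1+ps(e^\theta-1)+ps(e^{\theta'}-1)+O(p^2),
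\end{align*}
with constants depending only on $\epsilon$. From $2xx'\le x^2+x'^2$ and $k\ge0$ we get
\[
x+x'+cxx'\le\tfrac12\big(\Lambda_c(s\theta)+\Lambda_c(s\theta')\big)\le s(e^\theta-1)+s(e^{\theta'}-1).
\]
As $(\E g)^s(\E g')^s\ge e^{-2\epsilon}$, the case $D=1$ follows.

For larger $D$, condition on the first $D-1$ coordinates of $X$ and $Y_c$, and apply the case $D=1$ to the last one. At the cost of a factor $1+Cp^2$, this replaces $g$ and $g'$ by their averages over the last coordinate. These are again $\epsilon$-regular, so induction applies.
\end{proof}

\begin{theorem}\label{thm:exact}
If $J_2=0$, then $\rho_=(\epsilon)=2s(c_1)-1$ for every $\epsilon>0$. This is the root of \eqref{eq:root}, and it is approached by DP-OPH-count.
\end{theorem}
\begin{proof}
For the lower bound, fix $c'\in(c_1,1)$ and let $s=s(c')$. In the setting of Lemma~\ref{lem:reduce} we have $Dp^2\to0$. Since $g\le g^s$, Lemma~\ref{lem:hyper} gives $S_g(c')\le(1+o(1))(\E g)^{2s}$. Also $S_g(0)=(\E g)^2$. So Lemma~\ref{lem:reduce} applies with $c''=0$ and $r=2s-1$. Now let $c'\downarrow c_1$.

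For the upper bound, let $s=s(c_1)$ and $T=\Lambda_{c_1}'(s\epsilon)/2>1$. The maximizer in $I_{c_1}(T)$ is $s\epsilon$. By \eqref{eq:s},
\[
I_{c_1}(T)=s\big(2\epsilon T-2(e^\epsilon-1)\big)\le sI_0(T).
\]
Theorem~\ref{thm:count} gives $\rho_=(\epsilon)\le2s-1$.
\end{proof}

\subsection{General Similarity Thresholds}

For $J_2>0$ we must compare noise stability at two positive correlations. Define
\[
\phi_\epsilon(t)=t+e^{-\epsilon}(\sinh t-t).
\]
With $t$ in place of $\phi_\epsilon(t)$, the next lemma holds without regularity, by the log-convexity argument of \citet{owz}. The extra term is due to privacy. Our proof uses entropic interpolation, and was suggested by the energy-transport inequality of \citet{conforti} for diffusions.

\begin{lemma}\label{lem:ode}
Let $g:\{0,1\}^D\to(0,1]$ be $\epsilon$-regular, and let $F(t)=\log\big(\E g/S_g(e^{-t})\big)$. For all $D$, $p$ and $t>0$,
\[
F(t)\ge\phi_\epsilon(t)F'(t).
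\]
\end{lemma}
\begin{proof}
Let $\E_i$ average over coordinate $i$, and let $\partial_ig=g_{i,1}-g_{i,0}$. Put $\mathcal L=\sum_i(\E_i-\mathrm{Id})$ and $P_r=e^{r\mathcal L}=\prod_i(e^{-r}\mathrm{Id}+(1-e^{-r})\E_i)$. The operator $P_r$ is self-adjoint, preserves regularity, commutes with $\E_i$, and satisfies $\partial_iP_r=e^{-r}P_r\partial_i$. For any functions $\alpha,\beta$,
\begin{equation}\label{eq:dir}
-\E[\alpha\,\mathcal L\beta]=p(1-p)\sum_i\E[\partial_i\alpha\,\partial_i\beta].
\end{equation}
Fix $t$. For $0\le r\le t$ let $\alpha=P_rg$ and $\beta=P_{t-r}g$. The quantities $S=\E[\alpha\beta]=S_g(e^{-t})$ and $Q=-\E[\alpha\mathcal L\beta]=SF'(t)$ do not depend on $r$. Taking $r=t/2$ shows that $Q\ge0$. Since $F\ge0$, we may assume $Q>0$. We study
\[
\Phi(r)=\E[\alpha\beta\ell],\qquad\ell=\log(\beta/\alpha).
\]

\emph{Step 1: the endpoints.} Clearly $\Phi(t)=-\Phi(0)$. Use $g\le1$, and then Jensen's inequality for $x\log x$ under the density $g/\E g$. This gives
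\[
\Phi(0)\ge\E[g\,P_tg\log P_tg]\ge S\log(S/\E g)=-SF(t).
\]
Hence $\int_0^t\Phi'(r)\,dr\le2SF(t)$.

\emph{Step 2: the derivative.} Differentiating gives $\Phi'=\E[\beta(\ell-1)\mathcal L\alpha]-\E[\alpha(\ell+1)\mathcal L\beta]$. By \eqref{eq:dir},
\[
\Phi'(r)=2Q+p(1-p)\sum_i\E\big[\partial_i\beta\,\partial_i(\alpha\ell)-\partial_i\alpha\,\partial_i(\beta\ell)\big].
\]
Fix $i$, and put $U=\alpha_{i,0}\beta_{i,1}$, $V=\alpha_{i,1}\beta_{i,0}$, $\bar\alpha=\E_i\alpha$ and $\bar\beta=\E_i\beta$. Expanding the bracket shows that it equals
\[
(U-V)\,\partial_i\ell=(U-V)\log(U/V)\ge\frac{(U-V)^2}{\max\{U,V\}}.
\]
We have $U-V=\bar\alpha\,\partial_i\beta-\bar\beta\,\partial_i\alpha$. Regularity and $\bar\alpha\ge\alpha_{i,0}^{1-p}\alpha_{i,1}^p$ give $\alpha_{i,0}\le e^{p\epsilon}\bar\alpha$ and $\alpha_{i,1}\le e^{(1-p)\epsilon}\bar\alpha$. The same holds for $\beta$, so $\max\{U,V\}\le e^\epsilon\bar\alpha\bar\beta$. Define
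\[
A(r)=p(1-p)\sum_i\E\Big[\E_i\alpha\cdot\frac{(\partial_i\beta)^2}{\E_i\beta}\Big].
\]
Replacing $r$ by $t-r$ exchanges $\alpha$ and $\beta$. Expanding $(U-V)^2$ therefore yields
\begin{equation}\label{eq:phi}
\Phi'(r)\ge2Q+e^{-\epsilon}\big(A(r)+A(t-r)-2Q\big).
\end{equation}

\emph{Step 3: the growth of $A$.} We have $A(t/2)=Q$, and Cauchy--Schwarz gives $A(r)A(t-r)\ge Q^2$. For $0\le x\le t-r$, write $\beta=P_x\beta^*$ with $\beta^*=P_{t-r-x}g$. The commutation rules and Cauchy--Schwarz for the Markov operator $P_x$ give
\[
\frac{(\partial_i\beta)^2}{\E_i\beta}=e^{-2x}\frac{(P_x\partial_i\beta^*)^2}{P_x\E_i\beta^*}\le e^{-2x}P_x\Big(\frac{(\partial_i\beta^*)^2}{\E_i\beta^*}\Big).
\]
Moving $P_x$ onto $\E_i\alpha$ shows that $A(r+x)\ge e^{2x}A(r)$. In particular, $A(t/2+x)\ge e^{2x}Q$ for $0\le x\le t/2$. The function $y+Q^2/y$ is increasing for $y\ge Q$, so
\[
A(t/2+x)+A(t/2-x)\ge2Q\cosh(2x).
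\]
Thus $\int_0^t(A(r)+A(t-r))\,dr\ge2Q\sinh t$. Integrating \eqref{eq:phi} and using Step 1 gives $2SF(t)\ge2Q\phi_\epsilon(t)$, which is the claim.
\end{proof}

\begin{theorem}\label{thm:general}
For all $\epsilon>0$ and $0\le J_2<J_1<1$,
\[
\rho_=(\epsilon)\ge\exp\Big(-\int_{t_1}^{t_2}\frac{dt}{\phi_\epsilon(t)}\Big)\ge\max\Big\{\rho_0^{\,e^\epsilon},\ \frac{t_1}{t_2}\Big\}.
\]
In particular, $\rho(\epsilon)$ and $\rho_=(\epsilon)$ both tend to $\rho_0$ as $\epsilon\to0$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:ode}, $F(t)\exp(-\int_1^t dx/\phi_\epsilon(x))$ is nonincreasing. So for $0<t'<t''\le\infty$ we have $F(t')\ge rF(t'')$, where $r=\exp(-\int_{t'}^{t''}dt/\phi_\epsilon(t))$. This is the hypothesis of Lemma~\ref{lem:reduce} with $c'=e^{-t'}$ and $c''=e^{-t''}$. Let $t'\uparrow t_1$ and $t''\downarrow t_2$, or take $t''=\infty$ if $J_2=0$. This proves the first inequality.

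The second follows from $\phi_\epsilon(t)\ge\max\{e^{-\epsilon}\sinh t,\ t\}$ and $\int dt/\sinh t=\log\tanh(t/2)$. The limit follows by Theorem~\ref{thm:wave}.
\end{proof}

DP-OPH-count matches this bound up to a constant factor everywhere.

\begin{theorem}\label{thm:order}
For all $\epsilon,J_1,J_2$, the exponent $\rho_=(\epsilon)$ is within an absolute constant factor of $\min\{t_1,1+\epsilon\}/\min\{t_2,1+\epsilon\}$. Moreover, $\rho_=(\epsilon)\to t_1/t_2$ as $\epsilon\to\infty$.
\end{theorem}
\begin{proof}
For the lower bound, split the integral in Theorem~\ref{thm:general} at $1+\epsilon$. Below that point use $\phi_\epsilon(t)\ge t$. The rest contributes at most
\[
\int_{1+\epsilon}^\infty\frac{e^\epsilon\,dt}{\sinh t}=2e^\epsilon\operatorname{artanh}(e^{-1-\epsilon})\le2\operatorname{artanh}(1/e)<1.
\]

For the upper bound, apply Theorem~\ref{thm:count} with $T=e^\epsilon$. Let $w=e^{\epsilon/2}$ and $G(t)=I_c(T)-I_0(T)/2$, where $c=e^{-t}$. The maximizer in $I_c(T)$ solves $ce^{2\theta}+(1-c)e^\theta=w^2$, so it is $\theta=\epsilon/2+x$ with $0\le x\le\epsilon/2$. Substitution gives
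\[
e^{-t}=\frac{we^{-x}-1}{we^x-1},\qquad G=2w(wx-\sinh x),\qquad\frac{dG}{dt}=w^2+1-2w\cosh x.
\]
As $x$ runs from $0$ to $\epsilon/2$, the value $G$ increases from $0$ to $G_\infty=\epsilon e^\epsilon-e^\epsilon+1$, and $dG/dt$ decreases from $(w-1)^2$ to $0$. Both are concave in $x$, so they lie above their chords. Hence
\[
(w-1)^2\ \ge\ \frac{dG}{dt}\ \ge\ (w-1)^2\Big(1-\frac{2x}\epsilon\Big)\ \ge\ (w-1)^2\Big(1-\frac G{G_\infty}\Big).
\]
With $t_*=G_\infty/(w-1)^2$, integration gives $1-e^{-t/t_*}\le G(t)/G_\infty\le\min\{t/t_*,1\}$. Therefore
\[
\rho_=(\epsilon)\le\frac{\min\{t_1/t_*,1\}}{1-e^{-t_2/t_*}}\le\frac e{e-1}\cdot\frac{\min\{t_1,t_*\}}{\min\{t_2,t_*\}}.
\]
The ratio $t_*/(1+\epsilon)$ is positive and continuous in $\epsilon$, with limit $2$ at $0$ and limit $1$ at $\infty$. So it is bounded above and away from zero, which proves the first claim. As $\epsilon\to\infty$, the middle expression tends to $t_1/t_2$, matching Theorem~\ref{thm:general}.
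\end{proof}

\subsection{Comparison: Heavy Bins versus Randomized Response}

Let $\rho_{RR}=\log P_{RR}(J_1)/\log P_{RR}(J_2)$ be the exponent of the schemes of \citet{lili}.

\begin{theorem}\label{thm:compare}
For all $\epsilon$, $b$ and $N$,
\[
\rho_{RR}\ge\max\Big\{\frac{\log J_1}{\log J_2},\ 1-\log_2\Big(1+J_1\sinh^2\frac\epsilon{2N}\Big)\Big\}.
\]
Hence $\rho_0<\rho_{RR}$ whenever $\epsilon/N$ is small enough. If $J_2\ge1/5$, then $\rho_0<\log J_1/\log J_2\le\rho_{RR}$ for all $\epsilon,b,N$.
\end{theorem}
\begin{proof}
The function $-\log P_{RR}(e^{-x})$ is concave and nonnegative at $0$, so its ratio to $x$ is nonincreasing. This gives the first bound. The second follows from $P_{RR}(J_2)\ge1/B$ and $(B-1)\kappa^2\le\sinh^2(\epsilon/(2N))$, where the latter is the AM--GM inequality applied to the denominator of $\kappa$.

For the last claim, it suffices that $(1-J)/((1+3J)\log(1/J))$ be strictly decreasing on $[1/5,1)$. Its derivative is negative exactly when $\psi(J)=4\log(1/J)-1/J-2+3J$ is positive. Now $\psi'(J)=(1-J)(1-3J)/J^2$, $\psi(1)=0$ and $\psi(1/5)=4\log5-6.4>0$. So $\psi>0$ on that interval.
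\end{proof}

Thus for $J_2\ge1/5$ and every $\epsilon$, DP-OPH-wave has a smaller limiting exponent than even non-private MinHash. Table~\ref{tab} evaluates the formulas for $J_2=0$. There, randomized response overtakes DP-OPH-wave at large $\epsilon$. By Theorem~\ref{thm:exact}, it cannot overtake DP-OPH-count on vectors of nearly equal size.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
$\epsilon$ & 0.5 & 1 & 2 & 5 & 10\\
\midrule
Randomized response \eqref{eq:rr}, with $N=1$ and the best $b$ & 0.96 & 0.85 & 0.63 & 0.29 & 0.11\\
DP-OPH-wave (arbitrary sizes) & 0.20 & 0.20 & 0.20 & 0.20 & 0.20\\
DP-OPH-count (nearly equal sizes, optimal) & 0.18 & 0.17 & 0.14 & 0.08 & 0.04\\
\bottomrule
\end{tabular}
\caption{Limiting collision exponents for $J_1=1/2$ and $J_2=0$. Smaller is better.}
\label{tab}
\end{table}

\section{Extension: Weighted Jaccard Similarity with Bounded Weights}

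For nonnegative vectors, let $J_w(\bu,\bv)=\sum_i\min\{u_i,v_i\}/\sum_i\max\{u_i,v_i\}$. \citet{lili} give a private hash for $J_w$ that fills empty bins with noise. For weights in $[0,1]$, a restriction their method does not need, we obtain a densified one. We use consistent rounding, as in \citet{gp}. Draw public independent uniform $r_i\in[0,1]$, and run DP-OPH-wave on the set $\bar\bu=\{i:u_i>r_i\}$.

\begin{theorem}
This scheme is $\epsilon$-DP on $[0,1]^D$ for every seed and every $K$. On vectors with $\|\bu\|_1\ge2f$, its collision exponent for $J_w$ approaches $\rho_0$ as in Theorem~\ref{thm:wave}. This is optimal as $\epsilon\to0$.
\end{theorem}
\begin{proof}
Vectors that differ in one coordinate are rounded to equal or neighboring sets, so Theorem~\ref{thm:priv} applies. The sizes of $\bar\bu$, $\bar\bv$, $\bar\bu\cap\bar\bv$ and $\bar\bu\cup\bar\bv$ are sums of independent Bernoulli variables. Their means are $\|\bu\|_1$, $\|\bv\|_1$, $\sum_i\min\{u_i,v_i\}$ and $\sum_i\max\{u_i,v_i\}$. For $0<\eta<1$, Chernoff's bound gives $\bar\bu,\bar\bv\in\mathcal U_f$ and $|J(\bar\bu,\bar\bv)-J_w(\bu,\bv)|\le\eta$, except with probability $O(e^{-\Omega(\eta^2f)})$. Since $\Psi_\tau$ is uniformly continuous, Theorem~\ref{thm:wave} gives the exponent. Binary vectors are a special case, so Theorem~\ref{thm:general} gives optimality.
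\end{proof}

\section{Conclusion}

Applying densified OPH to a private set of heavy bins gives pure DP for any number of hash values, with no privacy discount. The collision exponent stays bounded away from $1$ however small $\epsilon$ is, provided that $\epsilon^2f$ is large. It is optimal for arbitrary sizes as $\epsilon\to0$. For nearly equal sizes, it is optimal for every $\epsilon$ when $J_2=0$, and within a constant factor always.

We have not determined $\rho_=(\epsilon)$ exactly for fixed $\epsilon$ and $J_2>0$, or $\rho(\epsilon)$ for fixed $\epsilon$. The exponents are asymptotic, and we make no empirical claim for vectors with few non-zeros. Finally, our collision probability is a nonlinear function of $J$, so it does not directly give the unbiased estimator that \eqref{eq:rr} provides.

\begin{thebibliography}{99}\small

\bibitem[Ahle and Knudsen(2020)]{ak} T.~D. Ahle and J.~B.~T. Knudsen. Subsets and supermajorities: Optimal hashing-based set similarity search. \emph{FOCS}, 2020.

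\bibitem[Andoni et~al.(2015)]{ailrs} A.~Andoni, P.~Indyk, T.~Laarhoven, I.~Razenshteyn, and L.~Schmidt. Practical and optimal LSH for angular distance. \emph{NIPS}, 2015.

\bibitem[Andoni and Razenshteyn(2016)]{ar} A.~Andoni and I.~Razenshteyn. Tight lower bounds for data-dependent locality-sensitive hashing. \emph{SoCG}, 2016.

\bibitem[Aum\"uller et~al.(2020)]{abs} M.~Aum\"uller, A.~Bourgeat, and J.~Schmurr. Differentially private sketches for Jaccard similarity estimation. \emph{SISAP}, 2020.

\bibitem[Aum\"uller et~al.(2025)]{abs2} M.~Aum\"uller, F.~Boninsegna, and F.~Silvestri. Differentially private high-dimensional approximate range counting, revisited. \emph{FORC}, 2025.

\bibitem[Becker et~al.(2016)]{bdgl} A.~Becker, L.~Ducas, N.~Gama, and T.~Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. \emph{SODA}, 2016.

\bibitem[Bobkov and Ledoux(1998)]{bl} S.~G. Bobkov and M.~Ledoux. On modified logarithmic Sobolev inequalities for Bernoulli and Poisson measures. \emph{J. Funct. Anal.}, 156, 1998.

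\bibitem[Broder(1997)]{broder} A.~Z. Broder. On the resemblance and containment of documents. \emph{Compression and Complexity of Sequences}, 1997.

\bibitem[Christiani(2017)]{chr} T.~Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. \emph{SODA}, 2017.

\bibitem[Christiani and Pagh(2017)]{cp} T.~Christiani and R.~Pagh. Set similarity search beyond MinHash. \emph{STOC}, 2017.

\bibitem[Conforti and Tamanini(2021)]{conforti} G.~Conforti and L.~Tamanini. A formula for the time derivative of the entropic cost and applications. \emph{J. Funct. Anal.}, 280, 2021. arXiv:1912.10555.

\bibitem[Crandall and Tartar(1980)]{ct} M.~G. Crandall and L.~Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proc. Amer. Math. Soc.}, 78, 1980.

\bibitem[Dixit et~al.(2013)]{djrt} K.~Dixit, M.~Jha, S.~Raskhodnikova, and A.~Thakurta. Testing the Lipschitz property over product distributions with applications to data privacy. \emph{TCC}, 2013.

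\bibitem[Dwork et~al.(2006)]{dmns} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

\bibitem[Dwork and Roth(2014)]{dr} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 9, 2014.

\bibitem[Fernandes et~al.(2021)]{fkm} N.~Fernandes, Y.~Kawamoto, and T.~Murakami. Locality sensitive hashing with extended differential privacy. \emph{ESORICS}, 2021.

\bibitem[Gollapudi and Panigrahy(2006)]{gp} S.~Gollapudi and R.~Panigrahy. Exploiting asymmetry in hierarchical topic extraction. \emph{CIKM}, 2006.

\bibitem[Indyk and Motwani(1998)]{im} P.~Indyk and R.~Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. \emph{STOC}, 1998.

\bibitem[Jha and Raskhodnikova(2013)]{jr} M.~Jha and S.~Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. \emph{SIAM J. Comput.}, 42, 2013.

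\bibitem[Kenthapadi et~al.(2013)]{kkmm} K.~Kenthapadi, A.~Korolova, I.~Mironov, and N.~Mishra. Privacy via the Johnson--Lindenstrauss transform. \emph{J. Privacy and Confidentiality}, 5, 2013.

\bibitem[Li and Li(2023a)]{lili} X.~Li and P.~Li. Differentially private one permutation hashing and bin-wise consistent weighted sampling. arXiv:2306.07674, 2023.

\bibitem[Li and Li(2023b)]{lirp} P.~Li and X.~Li. Differential privacy with random projections and sign random projections. arXiv:2306.01751, 2023.

\bibitem[Li et~al.(2012)]{oph} P.~Li, A.~B. Owen, and C.-H. Zhang. One permutation hashing. \emph{NIPS}, 2012.

\bibitem[Li et~al.(2019)]{rerand} P.~Li, X.~Li, and C.-H. Zhang. Re-randomized densification for one permutation hashing and bin-wise consistent weighted sampling. \emph{NeurIPS}, 2019.

\bibitem[Liang et~al.(2025)]{liang} M.~Liang, S.~G. Choi, D.~Dachman-Soled, L.~Liu, and A.~Yerukhimovich. On the privacy of sublinear-communication Jaccard index estimation via min-hash. \emph{IACR Communications in Cryptology}, 1(4), 2025.

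\bibitem[Motwani et~al.(2007)]{mnp} R.~Motwani, A.~Naor, and R.~Panigrahy. Lower bounds on locality sensitive hashing. \emph{SIAM J. Discrete Math.}, 21, 2007.

\bibitem[O'Donnell et~al.(2014)]{owz} R.~O'Donnell, Y.~Wu, and Y.~Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). \emph{ACM Trans. Comput. Theory}, 6, 2014.

\bibitem[Rahimi and Recht(2007)]{rr} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.

\bibitem[Shrivastava(2017)]{shri} A.~Shrivastava. Optimal densification for fast and accurate minwise hashing. \emph{ICML}, 2017.

\end{thebibliography}

\end{document}
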